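\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}\ }
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathbb{B}}
\newcommand{\SetN}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tq}{\tilde q}
\newcommand{\TIME}{\mathrm{TIME}}
\newcommand{\Pt}{\mathrm{P}}
\newcommand{\Pp}{\mathrm{P/poly}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\title{\bf The Price of Fast Offline to Online Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An offline estimator assigns probabilities to the strings of each length
separately, while an online estimator has to predict symbol by symbol.
Hutter (2014) constructed polynomial-time offline estimators against which
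all polynomial-time online estimators have regret at least $r\ln n$, and
asked whether $O(\log n)^2$, $\sqrt n$ or $o(n)$ is always attainable. We
raise the lower bound unconditionally from logarithmic to polynomial: a
single polynomial-time offline estimator forces regret $\Omega(n^{1/k})$ on
every online estimator that runs in time $n^k$. If the polynomial hierarchy
is easy on average, this is optimal up to a constant factor in the exponent.
Our main technical result is a dichotomy for predictors given by
polynomial-size circuits. Either regret $n^\eps$ is always attainable for
every $\eps>0$, or some offline estimator forces regret $n^{1-o(1)}$
infinitely often. The first case occurs if and only if random instances that
are unsolvable by the first-moment method can always be refuted by
polynomial-size circuits.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

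Normalized maximum likelihood, combinatorial probabilities and many other
estimators provide one distribution $q_n$ for each sample size $n$. These
distributions need not be marginals of each other. Sequential prediction and
arithmetic coding require a single measure $\tq$, which should give each
string of length $n$ almost as much probability as $q_n$ does. The logarithm
of the worst ratio is the regret $R_n$. A mixture over all sample sizes
achieves $R_n=O(\log n)$ \cite{San06,Hut14}, but is very slow to compute.

Hutter \cite{Hut14} showed that speed has a price. For every $r$ there is a
polynomial-time $(q_n)$ for which every polynomial-time $\tq$ has
$R_n\geq r\ln n$ (his Theorem~4). There is also an exponential-time $(q_n)$
for which fast $\tq$ have $R_n\geq(1-\eps)n\ln2$ even with oracle access to
$(q_n)$ (his Theorem~5). For polynomial-time $(q_n)$ this leaves the whole
range between $\log n$ and $n$. His Open Problem~7 asks whether regret
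$\sqrt n$ is always attainable in polynomial time, with $O(\log n)^2$ as a
stronger and $o(n)$ as a weaker variant.

\paradot{Earlier work}
If one-way functions exist, the regret can be linear. The distribution of a
pseudorandom string followed by its seed is an example \cite{MMP26}, and
\cite{NPSS24} has a related separation for infinite sequences. If they do
not exist, samplable sources can be extrapolated \cite{IL90} and compressed
\cite{HMS23}. These positive results concern typical strings, whereas $R_n$
is a maximum over all strings, and an efficiently computable $q_n$ is not
known to be samplable. For a given source, the expected loss of efficient
predictors is characterized by next-bit pseudoentropy
\cite{VZ12,MMP26,ABL26}. Lin et al.\ \cite{LJL21} rule out two-sided
multiplicative approximation by small autoregressive models unless
$\mathrm{NP}\subseteq\Pp$. Regret is one-sided, and we will see that it is
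governed by average-case complexity. Finally, average-case algorithms for NP
are known to yield near-optimal descriptions of individual strings
\cite{Hir18,Hir21}, but these descriptions are not sequential.

\paradot{Contributions \& contents}
Section~\ref{sec:form} fixes the model, Section~\ref{sec:conv} gives three
elementary conversions, and Section~\ref{sec:ex} gives examples. The
following results are stated in Section~\ref{sec:cc} and proved in
Section~\ref{sec:proofs}.

(i) One polynomial-time offline estimator forces regret $n^{\Omega(1)}$ on
every polynomial-time online estimator (Theorem~\ref{thm:poly}). This
improves Hutter's bound exponentially and refutes the stronger variant of
his problem, without any assumption.

(ii) In the oracle setting, an offline estimator of barely superpolynomial
complexity already forces regret $(1-o(1))n\ln2$ (Theorem~\ref{thm:oracle}).

(iii) For polynomial-size predictors, conversion with regret $\sqrt n$ is
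equivalent to conversion with regret $n^\eps$ for all $\eps>0$, and to the
existence of small refuters for all first-moment problems
(Theorem~\ref{thm:dich}).

(iv) If the polynomial hierarchy PH is easy on average, then the $\sqrt n$
question has a positive answer for ordinary polynomial time, and the
trade-off in (i) is essentially tight (Theorem~\ref{thm:avg}).

We do not decide the $\sqrt n$ question unconditionally. A negative answer
would prove that PH is hard on average, and a positive one would break all
cryptographic pseudorandom generators. Section~\ref{sec:open} describes the
remaining gaps.

\section{Problem Formulation}\label{sec:form}

The alphabet is $\B=\{0,1\}$. We write $x_{1:n}=x_1\ldots x_n$ and
$x_{<t}=x_{1:t-1}$. Logarithms $\log$ are binary, and $\forall'n$ means for
all sufficiently large $n$. Lower bounds written with $\Omega$ also hold for
all sufficiently large $n$.

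\paradot{Estimators and regret}
An {\em offline estimator} is a sequence of probability mass functions $q_n$
on $\B^n$. It is {\em deterministic} if each $q_n$ is a point mass. An {\em
online estimator} specifies a distribution $\tq(\cdot|x)$ on $\B$ for every
$x\in\B^*$, and hence joint probabilities
$\tq(x_{1:n})=\prod_{t\leq n}\tq(x_t|x_{<t})$. Its regret is
\[
  R_n=R_n(\tq\|q_n):=\max_{x\in\B^n:\,q_n(x)>0}\ln\frac{q_n(x)}{\tq(x)}.
\]
A {\em known-horizon predictor} $(\mu_n)$ may use different predictions
$\mu_n(\cdot|x)$, $|x|<n$, for each $n$. Its regret is $R_n(\mu_n\|q_n)$.

\paradot{Complexity of offline estimators}
Time is measured on a random access machine, on which a universal program
simulates any fixed program with constant slowdown. We write
$\Ex^c:=\TIME(2^{cn})$. A superscript $o$ indicates unit-cost access to the
oracle $o=(q_s)$.

A {\em score} for $(q_n)$ is a function $W:\B^*\to\SetN_0$ such that
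$q_n(x)=W(x)/Z_n$, where $Z_n:=\sum_{x\in\B^n}W(x)>0$. We write
$(q_n)\in\TIME(g)$ if, for some score, both $W(x)$ and $Z_n$ are computable
in time $O(g(n))$, and $(q_n)\in\Pt$ if $g$ is a polynomial. We call $(q_n)$
{\em PH-scored} if $W$ is computable in polynomial time with an oracle in
PH. In that case nothing is required of $Z_n$.

\paradot{Complexity of online estimators}
Let $\eps_t:=(t+1)^{-2}$. We write $\tq\in\TIME(g)$ if an algorithm, given
$x\in\B^t$, outputs in time $O(g(t))$ a binary fraction in $[0,1]$ within
$\eps_t$ of $\tq(1|x)$. Such a number can be obtained from two joint
probabilities of relative accuracy $\eps_t/4$. We write $\tq\in\Pt$ if $g$
is a polynomial, and $\tq\in\Pp$ if circuits of size polynomial in $t$ do
the job.

Our positive results give exact rational predictions. For known-horizon
predictors we require this: the output is a pair $u_0,u_1\in\SetN_0$, read
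as $\mu_n(b|x)=u_b/(u_0+u_1)$, or as $1/2$ if both vanish. Their time and
size are measured in $n$.

\paradot{Refutation}
Consider a relation $\Pi\subseteq\B^a\times\B^{a'}$ between instances and
witnesses. An instance is {\em solvable} if it has a witness. A uniformly
random instance has $|\Pi|2^{-a}$ witnesses in expectation. If this first
moment is at most $1/4$, at most a quarter of the instances are solvable. A
{\em refuter} for $\Pi$ is a circuit that accepts every solvable instance
and at most half of all instances. Rejection thus certifies unsolvability.

A {\em first-moment problem} is a sequence
$\Pi_n\subseteq\B^{a(n)}\times\B^{a'(n)}$ with the following properties. The
lengths $a(n),a'(n)\geq1$ are polynomially bounded. They, the number
$|\Pi_n|$, and membership in $\Pi_n$ are computable in time polynomial in
$n$. Finally $|\Pi_n|\leq2^{a(n)}/4$ for all large $n$. The problem is {\em
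refutable} if $\Pi_n$ has a refuter of size $n^{O(1)}$ for all large $n$.

\paradot{Average-case easiness}
A {\em heuristic} for a language is a polynomial-time algorithm that never
answers incorrectly, but may answer ``?'' on at most a quarter of the
strings of each length. We say that {\em PH is easy on average} if every
language in PH has a heuristic and
\begin{equation}\label{U}\tag{U}
  \text{every unary language in PH is in P.}
\end{equation}
The usual hypothesis $\mathrm{DistPH}\subseteq\mathrm{AvgP}$
\cite{BT06,HN21} implies both conditions, by applying it to uniform
distributions and to point masses on $1^n$.

\section{Conversion Methods}\label{sec:conv}

\paradot{Rounding}
Approximate predictions can be made exact at constant cost. Let
$\alpha:\B^*\to[0,1]$. For $x\in\B^t$, let $\hat\alpha(x)$ be $\alpha(x)$
rounded down to a multiple of $\eps_t$, and define an online estimator by
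\[
  p_\alpha(1|x):=\frac{\hat\alpha(x)+2\eps_t}{1+4\eps_t},\qquad
  p_\alpha(0|x):=\frac{1-\hat\alpha(x)+2\eps_t}{1+4\eps_t}.
\]
These are fractions with denominator $(t+1)^2+4$. If
$|\alpha(x)-\tq(1|x)|\leq\eps_t$, then
$p_\alpha(b|x)\geq\tq(b|x)/(1+4\eps_t)$ for both $b$. If this accuracy holds
on all proper prefixes of $x_{1:n}$, then $4\sum_{t\geq0}\eps_t<7$ gives
\begin{equation}\label{eq:round}
  p_\alpha(x_{1:n})\geq{\rm e}^{-7}\,\tq(x_{1:n}).
\end{equation}

\paradot{Delayed mixture}
The mixture over horizons of \cite{San06,Hut14} is slow partly because
distant horizons affect early predictions. We let each horizon guess
uniformly until it becomes affordable.

\begin{lemma}[Removing the horizon]\label{lem:delay}
Let $(\mu_s)$ be a known-horizon predictor of polynomial time (size) with
$R_s(\mu_s\|q_s)\leq1$. There is a constant $c$ such that for every integer
$j\geq1$ some online $\tq$ of time (size) $O(n^{cj})$ has
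$R_n\leq n^{1/j}~\forall'n$.
\end{lemma}

\paradot{Proof}
Let $\bar\mu_s$ predict the $t$-th symbol uniformly if $t^j<s$ or $t>s$, and
as $\mu_s$ does otherwise. For $x\in\B^n$ put
\[
  \tq(x):=\sum_{s=1}^\infty\frac{\bar\mu_s(x)}{s(s+1)}
  =\sum_{s=1}^{n^j}\frac{\bar\mu_s(x)}{s(s+1)}+\frac{2^{-n}}{n^j+1}.
\]
This is a mixture of measures and is positive on all strings. The last
expression can be evaluated exactly at a cost that is a fixed polynomial in
$n^j$. Among the first $n$ symbols, $\bar\mu_n$ deviates from $\mu_n$ on at
most $n^{1/j}$, so $\bar\mu_n(x)\geq2^{-n^{1/j}}\mu_n(x)$. Hence
$R_n\leq n^{1/j}\ln2+2\ln(n+1)+1$.\qed

\paradot{Flattening}
It suffices to predict uniform distributions on sets. Let $W<2^l$ on $\B^n$,
identify $u\in\B^l$ with an integer, and put
\begin{equation}\label{eq:flat}
  V_n:=\{xu\in\B^{n+l}:u<W(x)\},\qquad\text{so that}\quad|V_n|=Z_n.
\end{equation}
Suppose that a predictor $\mu$ has $\mu(v)\geq2^{-\eta}/Z_n$ for all
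$v\in V_n$. Summing over $u$ gives $\mu(x)\geq2^{-\eta}q_n(x)$, so its first
$n$ predictions have regret at most $\eta\ln2$.

\section{Examples}\label{sec:ex}

\paradot{NML/MAP}
Let $W_\theta(x)$ be polynomial-time integer scores with parameters $\theta$
of polynomial length. Then $\max_\theta W_\theta(x)$ is computable with an
NP oracle. The normalized (penalized) maximum likelihood estimator of such a
class is therefore PH-scored.

\paradot{Real-valued estimators}
If $q_n(x)$ can be approximated within $4^{-n}$ in polynomial time, we can
compute integers $W(x)$ between $4^nq_n(x)$ and $4^nq_n(x)+3$. Then
$q_n(x)\leq(1+3\cdot2^{-n})W(x)/Z_n$. Upper bounds for PH-scored estimators
thus extend to such $(q_n)$ with extra regret at most $3\cdot2^{-n}$.

\paradot{Generators}
A polynomial-time map $G:\B^n\to\B^{n+2}$ defines the first-moment problem
$\Pi_n=\{(G(u),u)\}$. It is not refutable if $G$ is pseudorandom against
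circuits. It is enough that the range of $G$ meets every set of density at
least $1/2$ with small circuits, that is, that $G$ is a hitting set
generator.

\paradot{Random 3-SAT}
Take $\nu:=2^{\lceil\log n\rceil}$ variables and $\Delta\nu$ clauses of
three independent uniform literals each. The expected number of satisfying
assignments is $2^\nu(7/8)^{\Delta\nu}$, so for every integer $\Delta\geq6$
this is a first-moment problem. The hardness of refuting such formulas is
the subject of Feige's hypothesis \cite{Fei02}.

\section{Computational Complexity of $\tq$}\label{sec:cc}

\paradot{Unconditional lower bounds}
Below, $\kappa$ is a constant that depends only on the machine model.

\begin{theorem}[Polynomial regret for fast offline]\label{thm:poly}
For every integer $r\geq1$ there is a deterministic
$(q_s)\in\TIME(s^{r+\kappa})$ such that
\begin{align*}
 &(i)&&\forall k\geq r~~\forall\tq\in\TIME(n^k):
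   &R_n&=\Omega(n^{r/k}),\\
 &(ii)&&\forall\beta\in(0,1]~~\forall\tq\in\TIME(2^{n^\beta}):
   &R_n&=\Omega((\log n)^{1/\beta}),\\
 &(iii)&&\forall c>0~~\forall\tq\in\Ex^c:
   &R_n&\geq\tfrac rc\ln n-O(1).
\end{align*}
The bounds remain true if $\tq$ has oracle access to $(q_s)$.
\end{theorem}

Part (i) replaces the bound $r\ln n$ of \cite[Thm.~4(iii)]{Hut14}. The
offline estimator is fixed first, and the online estimator may have a much
larger polynomial running time. Already $r=1$ excludes regret $n^{o(1)}$,
and in particular $O(\log n)^2$, for all $\tq\in\Pt$. Part (iii) recovers
\cite[Thm.~4(ii)]{Hut14}. Since $(q_s)$ is deterministic, the bounds also
hold for the expected regret under $q_n$.

\begin{theorem}[Near-maximal regret for almost fast offline]\label{thm:oracle}
Let $\gamma:\SetN\to\SetN$ be nondecreasing, unbounded, $O(\log s)$, and
computable in time $O(s)$. Let $0<c<\eps<1$. There are deterministic offline
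estimators $o$ as follows:
\begin{align*}
 (i)\quad&\exists o\in\TIME(s^{\gamma(s)+\kappa})~\forall\tq^o\in\Pt^o:~
   R_n\geq n\ln2-(\gamma(n)+4)\ln n~~\forall'n,\\
 (ii)\quad&\exists o\in\Ex^\eps~\forall\tq^o\in\Ex^{c,o}:~
   R_n\geq(1-\eps)n\ln2~~\forall'n.
\end{align*}
\end{theorem}

The oracle in \cite[Thm.~5]{Hut14} takes time $2^s$. Part (i) shows that
exponential time is not needed for such poor behavior. It also comes much
closer to the bound $n\ln2$ achieved by uniform guessing.

\paradot{When is small regret possible?}
The exponent in Theorem~\ref{thm:poly}(i) tends to $0$ as $k$ grows. The
next theorem determines, for circuits, when a fixed positive exponent can be
forced. If any can, then every exponent below $1$ can.

\begin{theorem}[Conversion is equivalent to refutation]\label{thm:dich}
The following are equivalent.
\begin{itemize}
\item[(i)] $\forall(q_n)\in\Pt~\exists\delta>0~\exists\tq\in\Pp:~
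  R_n\leq n^{1-\delta}~\forall'n$.
\item[(ii)] $\forall(q_n)\in\Pt~\forall\eps>0~\exists\tq\in\Pp:~
  R_n\leq n^\eps~\forall'n$.
\item[(iii)] For all $(q_n)\in\Pt$ and $c\in\SetN$, some known-horizon
  predictor of polynomial size has $R_n\leq n^{-c}$ for all $n$.
\item[(iv)] Every first-moment problem is refutable.
\end{itemize}
All four hold if every language in NP has a heuristic. Under \eqref{U}, the
equivalence also holds with polynomial time in place of polynomial size in
(i)--(iii).
\end{theorem}

Regret $\sqrt n$ lies between (i) and (ii), so the circuit version of
Hutter's question is equivalent to (iv). A single first-moment problem that
is not refutable yields an offline estimator in P against which every
$\tq\in\Pp$, and so every $\tq\in\Pt$, has regret $n^{1-o(1)}$ infinitely
often. This needs no one-way function. Hitting set generators or the
hardness of refuting random 3-SAT suffice.

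In the other direction, a refuter only has to reject half of the instances.
Nevertheless (iii) provides a predictor that matches $q_n$ up to a factor
$1-n^{-c}$ on {\em every} string.

\paradot{Uniform upper bounds}
For the larger class of PH-scored estimators there is an equivalence that
involves no circuits.

\begin{theorem}[Fast online if PH is easy on average]\label{thm:avg}
The following are equivalent.
\begin{itemize}
\item[(i)] PH is easy on average.
\item[(ii)] For all PH-scored $(q_n)$ and $c\in\SetN$, some polynomial-time
  known-horizon predictor has $R_n\leq n^{-c}$ for all $n$.
\end{itemize}
If they hold, then for every PH-scored $(q_n)$ there is a constant $C$ with
\[
  \forall k\geq C~\exists\tq\in\TIME(n^k):\quad R_n\leq n^{C/k}~~\forall'n.
\]
\end{theorem}

Under this hypothesis, the best regret attainable in time $n^k$ against the
estimator of Theorem~\ref{thm:poly} is $n^{\Theta(1/k)}$. So an exponent
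$\omega(1/k)$ in Theorem~\ref{thm:poly}(i), or $o\in\Pt$ in
Theorem~\ref{thm:oracle}(i), would prove that PH is hard on average.

Under the stronger hypothesis $\mathrm{P}=\mathrm{NP}$, one could obtain
(ii) by approximate counting \cite{Sto85}. The difference matters. Hirahara
and Nanashima \cite{HN21} give an oracle relative to which
$\mathrm{DistPH}\subseteq\mathrm{AvgP}$ and $\mathrm{P}\neq\mathrm{NP}$. Our
proofs relativize, so no relativizing argument derives a negative answer to
the $\sqrt n$ question from $\mathrm{P}\neq\mathrm{NP}$.

\section{Computational Complexity Proofs}\label{sec:proofs}

The two unconditional bounds are special cases of the following theorem. The
corresponding construction in \cite[Thm.~6]{Hut14} examines all $2^n$
prefixes of length $n$. We follow a single path, as is customary when
diagonalizing against martingales \cite{Lut92}, and hide that path from
oracle queries with a short suffix. The provisional oracles and the list of
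queried strings are taken from \cite{Hut14}.

\begin{theorem}[General time--regret lower bound]\label{thm:gen}
Let $T:\SetN\to\SetN$ be nondecreasing and computable in time $O(sT(s))$.
Suppose that $d(s):=\lceil\log(s^3T(s))\rceil+1\leq s$ for all $s\geq s_0$.
Then there is a deterministic $o=(q_s)\in\TIME(T(s)s^\kappa)$ with the
following property. For every nondecreasing $g$ and every
$\tq^o\in\TIME^o(g)$ there is a constant $C$ such that for all large $s$,
\[
  R_s\geq n\ln2-C\quad\text{whenever}\quad
  0\leq n\leq s-d(s)~\text{ and }~Cg(n)\leq T(s).
\]
\end{theorem}

\paradot{Proof of Theorem~\ref{thm:gen}}
We choose strings $\dot x^s\in\B^s$ in stages and let $q_s$ be the point
mass on $\dot x^s$. For $s<s_0$ let $\dot x^s:=0^s$.

\paradot{Stage $s\geq s_0$}
Let $o_s$ agree with $o$ on strings shorter than $s$ and answer $0$ on all
others. For $k\leq s$, let $\alpha_{k,s}(x)$ be the output of the $k$-th
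oracle program on input $x$ with oracle $o_s$, when its universal simulation
is cut off after $T(s)$ steps. If it has not halted with an output in
$[0,1]$, use $1/2$. Put
\[
  \xi_s(x):=\sum_{k=1}^s2^{-k}p_{\alpha_{k,s}}(x).
\]
This is at most $1$ on the empty string, and
$\xi_s(x0)+\xi_s(x1)=\xi_s(x)$. Build $y\in\B^{s-d(s)}$ bit by bit, always
taking the extension with smaller $\xi_s$, and $0$ in case of a tie. Then
\begin{equation}\label{eq:greedy}
  \xi_s(y_{1:n})\leq2^{-n}\qquad\text{for all }n\leq s-d(s).
\end{equation}
The programs have to be run only on the proper prefixes of $y$. So the stage
involves at most $s^2$ runs, and all stages up to $s$ together make at most
$s^3T(s)<2^{d(s)}$ oracle queries. Let $u$ be the first string in
$\B^{d(s)}$ for which $yu$ is not among these queries, and set
$\dot x^s:=yu$.

\paradot{All oracle answers were correct}
Consider a query made in stage $s$. If it is shorter than $s$, then $o_s$
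and $o$ agree on it by definition. If its length is $s'\geq s$, then stage
$s'$ avoids it, so both oracles answer $0$. Each run performed in the
construction is therefore identical to the run with the true oracle and the
same cut-off.

\paradot{Regret}
Let program $k$ compute $\tq^o$. Choose $C\geq7+k\ln2$ so that its
simulation on inputs of length at most $n$ takes at most $Cg(n)$ steps. Let
$s\geq\max\{k,s_0\}$ and let $n$ be as in the theorem. The runs on prefixes
of $y_{1:n}$ are not cut off, so \eqref{eq:round} and \eqref{eq:greedy} give
\[
  \tq^o(\dot x^s)\leq\tq^o(y_{1:n})
  \leq{\rm e}^72^k\xi_s(y_{1:n})\leq{\rm e}^C2^{-n}.
\]
Since $R_s=-\ln\tq^o(\dot x^s)$, the bound follows.

\paradot{Running time}
To evaluate $q_s$, carry out all stages up to $s$. This takes at most
$s^3T(s)$ simulated steps. A query is answered by comparison with a stored
string, and only queries of length at most $s$ have to be recorded. The
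suffixes are found by sorting the recorded queries. The values of $\xi$ are
fractions with $O(s\log s)$ bits, and $\log T(s)\leq s$. The total time is
$T(s)$ times a fixed polynomial in $s$.\qed

\paradot{Proof of Theorem~\ref{thm:poly}}
Take $T(s)=s^r$, so that $d(s)=O(\log s)$. The condition $Cg(n)\leq s^r$
allows $n$ up to $(s^r/C)^{1/k}$ in (i), up to $(r\log s-\log C)^{1/\beta}$
in (ii), and up to $(r\log s-\log C)/c$ in (iii). Use the largest such
integer $n\leq s-d(s)$.\qed

\paradot{Proof of Theorem~\ref{thm:oracle}}
For (i) take $T(s)=s^{\gamma(s)}$, so that
$d(s)\leq(\gamma(s)+3)\log s+2$. For (ii) take a rational $c'\in(c,\eps)$
and $T(s)=2^{\lceil c's\rceil}$, so that $d(s)=c's+O(\log s)$. In both cases
$g(s)=o(T(s))$, hence $n=s-d(s)$ is allowed for all large $s$.\qed

\paradot{The hash problem of a set}
We turn to the upper bounds. Let $V\subseteq\B^m$ have $Z\geq1$ elements,
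let $0<\eta\leq1$, and put
\[
  \rho:=\lceil32m/\eta\rceil,\quad N:=\rho^3,\quad\tau:=\rho^2,\quad
  L:=\big\lceil\log\big(4(N+1)^mZ^N\big)\big\rceil.
\]
We define a relation $\Pi(V,\eta)$. An instance consists of matrices
$A_1,\ldots,A_m\in\mathbb F_2^{N\times N}$ and a string $y\in\B^L$. A
candidate witness consists of strings $v^1,\ldots,v^N\in V$ and lengths
$\ell_1,\ldots,\ell_m\in\{0,\ldots,N\}$, in a fixed-length encoding. Write
the strings $v^j$ as the rows of a table. Let $C_i\in\mathbb F_2^N$ be its
$i$-th column, and let $y^{(i)}$ be the first $\ell_i$ bits of $A_iC_i$. The
candidate is a witness if $y$ equals $y^{(1)}\cdots y^{(m)}$, cut or padded
with zeros to length $L$.

The matrices and the candidate determine $y$. Hence the first moment is
exactly
\begin{equation}\label{eq:moment}
  (N+1)^mZ^N2^{-L}\leq1/4.
\end{equation}

\begin{theorem}[Predictor from refuter]\label{thm:key}
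If $\Pi(V,\eta)$ has a refuter of size $S$, then some predictor $\mu$ for
horizon $m$, of size polynomial in $S$, $m$ and $1/\eta$, satisfies
$\mu(v)\geq2^{-3\eta}/Z$ for every $v\in V$.
\end{theorem}

The proof uses tools from the construction of pseudorandom generators.
Step~1 is a form of the Vadhan--Zheng duality between prediction and
pseudoentropy \cite{VZ12}, which we derive through the regularization known
from maximum entropy estimation \cite{DPS07}. Step~2 uses the column-wise
hashing of Haitner, Reingold and Vadhan \cite{HRV13} and the leftover hash
argument \cite{HILL99}. The additional observation is that one refuter
defeats this construction for {\em all} distributions on $V$ at once,
samplable or not. This permits a minimax argument, which yields a guarantee
for every string.

\paradot{Proof of Theorem~\ref{thm:key}}
Let $D$ be the refuter and $\lambda:=1/(16mN)$. Let $\mathcal F_i$ be the
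finite set of functions $D\circ\phi:\B^{i-1}\to\{0,1\}$, where $\phi$ ranges
over the $\mathbb F_2$-affine maps from $\B^{i-1}$ to the instances. Each
has a circuit of size $S+(mN)^{O(1)}$. Put
\[
  \mathcal G_i:=\Big\{f_\theta:=\sum_{F\in\mathcal F_i}\theta_FF~:~
  \theta\in\mathbb R^{\mathcal F_i},~\|\theta\|_1\leq1/\lambda\Big\}.
\]
A real number $f$ stands for the prediction $\sigma(f):=2^f/(1+2^f)$ that
the next bit is $1$. With $h$ the binary entropy function, its log-loss on
$b\in\B$ is
\begin{equation}\label{eq:loss}
  \Lambda(f,b):=\log(1+2^f)-bf=h(\sigma(f))+f\cdot(\sigma(f)-b).
\end{equation}
It is convex in $f$, with derivative $\sigma(f)-b\in[-1,1]$. In Steps 1
and~2, $X$ is a random string with an arbitrary distribution on $V$.

\paradot{Step 1: Predictions that the refuter cannot tell from the data}
For each $i$, choose $\theta\in\mathbb R^{\mathcal F_i}$ minimizing
\[
  J(\theta):=\E\,\Lambda(f_\theta(X_{<i}),X_i)+\lambda\|\theta\|_1.
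\]
Since $J(0)=1$ and $J(\theta)\geq\lambda\|\theta\|_1$, a minimizer exists
and $f_i:=f_\theta$ lies in $\mathcal G_i$. Put $p_i:=\sigma(f_i(X_{<i}))$
and $H_i:=\E\,h(p_i)\in[0,1]$. Perturbing one coordinate of $\theta$ in
either direction shows that
\begin{equation}\label{eq:acc}
  \big|\E[F(X_{<i})(X_i-p_i)]\big|\leq\lambda
  \qquad\text{for all }F\in\mathcal F_i.
\end{equation}
The derivative of $t\mapsto J(t\theta)$ vanishes at $t=1$, so
$\E[f_i(X_{<i})(p_i-X_i)]=-\lambda\|\theta\|_1\leq0$. By \eqref{eq:loss},
\begin{equation}\label{eq:cal}
  \E\,\Lambda(f_i(X_{<i}),X_i)\leq H_i.
\end{equation}

\paradot{Step 2: These predictions have little entropy}
We claim that
\begin{equation}\label{eq:ent}
  H_1+\ldots+H_m\leq\log Z+\eta.
\end{equation}
Suppose not, and put $\ell_i:=\max\{0,\lfloor NH_i-2\tau\rfloor\}\leq N$.
Since $N\eta\geq32m\tau$ and $\log(N+1)\leq\tau$,
\[
  \sum_i\ell_i\geq N\log Z+N\eta-3m\tau
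  \geq N\log Z+m\log(N+1)+3\geq L.
\]
Let the rows of the table be independent copies $X^1,\ldots,X^N$ of $X$, and
let the matrices be independent and uniform. Form an instance from the true
blocks $y^{(1)},\ldots,y^{(i)}$ followed by independent uniform blocks of
lengths $\ell_{i+1},\ldots,\ell_m$, cut to length $L$. Let $P_i$ be the
probability that $D$ accepts it. For $i=m$ the instance is solvable, and for
$i=0$ it is uniform. Thus
\begin{equation}\label{eq:gap}
  P_m-P_0\geq1/2.
\end{equation}
Let $\tilde C_i$ be a simulated column whose $j$-th entry is $1$ with
probability $\sigma(f_i(X^j_{<i}))$, using fresh independent coins. Define
$\tilde P_i$ like $P_i$, but with $\tilde C_i$ in place of $C_i$. We show
that $\tilde P_i$ is close to both $P_i$ and $P_{i-1}$.

{\em Comparison with $P_i$.} Replace the entries of $C_i$ by those of
$\tilde C_i$ one at a time. For the $j$-th replacement, condition on all
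randomness except $X^j$ and the coin for that entry. If the entry has value
$b$, the instance is an affine function of $X^j_{<i}$, so the output of $D$
is $F_b(X^j_{<i})$ for some $F_b\in\mathcal F_i$. By \eqref{eq:acc}, the
replacement changes the acceptance probability by
\[
  \big|\E[(F_1-F_0)(X_{<i})\,(X_i-p_i)]\big|\leq2\lambda.
\]
Therefore $|P_i-\tilde P_i|\leq2N\lambda=1/(8m)$.

{\em Comparison with $P_{i-1}$.} If $\ell_i=0$, then $\tilde P_i=P_{i-1}$.
Otherwise $\ell:=\ell_i\leq NH_i-2\tau$. Let $\pi$ be the conditional
distribution of $\tilde C_i$ given $C_1,\ldots,C_{i-1}$, and call
$w\in\B^N$ {\em heavy} if $\pi(w)>2^{-\ell-\tau}$. Without conditioning,
$-\log\pi(\tilde C_i)$ is a sum of $N$ independent terms of mean $H_i$. Each
has second moment at most $3$, because $p\log^2p\leq3/2$ on $[0,1]$. If
$\tilde C_i$ is heavy, this sum is below $NH_i-\tau$. By Chebyshev's
inequality, that has probability at most $3N/\tau^2=3/\rho$.

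Now fix $C_1,\ldots,C_{i-1}$. Let $\pi'$ be $\pi$ with the heavy points
removed, and let $\zeta$ be its total mass. Let $A$ consist of the first
$\ell$ rows of $A_i$, and write $A\pi'$ for the image of $\pi'$. Two
distinct vectors collide under $A$ with probability $2^{-\ell}$, so
\[
  \E_A\sum_{u\in\B^\ell}\big(A\pi'(u)-\zeta2^{-\ell}\big)^2
  \leq\sum_w\pi'(w)^2\leq2^{-\ell-\tau}.
\]
By Cauchy--Schwarz,
$\E_A\sum_u|A\pi'(u)-\zeta2^{-\ell}|\leq2^{-\tau/2}$. The expected total
variation distance of $A\pi$ from uniform is thus at most
$2^{-\tau/2}+1-\zeta$. Apart from $A$ and block $i$, the instance depends
only on $C_1,\ldots,C_{i-1}$ and independent randomness. Averaging over
these columns gives
\[
  |\tilde P_i-P_{i-1}|\leq2^{-\tau/2}+3/\rho\leq4/\rho\leq1/(8m).
\]
Summing both comparisons over $i$ yields $P_m-P_0\leq1/4$. This contradicts
\eqref{eq:gap} and proves \eqref{eq:ent}.

\paradot{Step 3: One predictor for all strings}
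By \eqref{eq:cal} and \eqref{eq:ent}, for every distribution on $V$ some
element of $\mathcal G:=\mathcal G_1\times\ldots\times\mathcal G_m$ has
expected total loss at most $\log Z+\eta$. The set $\mathcal G$ does not
depend on the distribution. Both $\mathcal G$ and the set of distributions
on $V$ are compact and convex. The expected loss is continuous, convex on
the former and linear on the latter. Under these conditions minimum and
maximum can be exchanged \cite{Sio58}. So some
$(f_1,\ldots,f_m)\in\mathcal G$ satisfies
\begin{equation}\label{eq:all}
  \sum_{i=1}^m\Lambda(f_i(v_{<i}),v_i)\leq\log Z+\eta
  \qquad\text{for all }v\in V.
\end{equation}

\paradot{Step 4: A small circuit}
We sparsify by sampling, as in \cite{LY94}. Each $f_i$ is the expectation of
a random function that equals $0$ or $\pm F/\lambda$ with
$F\in\mathcal F_i$. Average $M:=\lceil2(m+1)m^2/(\eta\lambda)^2\rceil$
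independent copies. By Hoeffding's inequality, on a given input the average
deviates from $f_i$ by more than $\eta/m$ with probability at most
$2{\rm e}^{-m-1}$. There are at most $2^{m-1}$ inputs, so some average
$\hat f_i$ is within $\eta/m$ of $f_i$ everywhere. As $\Lambda$ is
$1$-Lipschitz, using the $\hat f_i$ adds at most $\eta$ to \eqref{eq:all}.

The function $M\lambda\hat f_i$ takes integer values in $[-M,M]$ and is a
signed sum of at most $M$ members of $\mathcal F_i$. Let
$K:=\lceil4m/\eta\rceil$. For each of the $2M+1$ possible values, store
$u_1:=\lceil K\sigma(\hat f_i)\rceil$ and
$u_0:=\lceil K(1-\sigma(\hat f_i))\rceil$ in a table. Since
$u_0+u_1\leq K+2$, predicting with $u_b/(u_0+u_1)$ adds at most
$m\log(1+2/K)\leq\eta$ to the total loss. The resulting $\mu$ has polynomial
size, and $-\log\mu(v)\leq\log Z+3\eta$ on $V$.\qed

\paradot{Proof of Theorem~\ref{thm:dich}}
We prove a cycle of implications and then the two additional claims.

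\paradot{(iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i)}
Given $(q_n)\in\Pt$ and $c$, take $V_n$ from \eqref{eq:flat} with $l$ a
polynomial in $n$, and let $\eta_n:=n^{-c}/3$. Membership in $V_n$ and
$|V_n|=Z_n$ are computable in polynomial time. By \eqref{eq:moment},
$\Pi(V_n,\eta_n)$ is a first-moment problem. By (iv),
Theorem~\ref{thm:key} and flattening, we obtain polynomial-size predictors
with $R_n\leq3\eta_n\ln2\leq n^{-c}$ for all large $n$. For the finitely
many other $n$, use the conditional probabilities of $q_n$ itself. This is
(iii). Lemma~\ref{lem:delay} then gives (ii), which contains (i).

\paradot{(i)$\Rightarrow$(iv)}
Let $(\Pi_n)$ be a first-moment problem. For a length $s$ put
\[
  n:=s-\lfloor\sqrt s\rfloor^2,\quad m:=a(n)+a'(n),\quad Z:=|\Pi_n|,\quad
  N:=\lfloor s/m\rfloor.
\]
Regard $\Pi_n$ as a subset of $\B^m$, with the instance written first. Let
$q_s$ be uniform on $\Pi_n^N\times\{0^{s-Nm}\}$. If $n=0$ or $Z=0$, let it
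be the point mass on $0^s$. Then $(q_s)\in\Pt$. By (i) and
\eqref{eq:round}, there are $\delta\in(0,1)$ and an online estimator $p$,
with positive predictions computed exactly by polynomial-size circuits, such
that $R_s(p\|q_s)\leq s^{1-\delta}+7$ for all large $s$.

Fix a large $n$. We may assume $Z>0$, since otherwise we can reject
everything. Take $s:=t^2+n$ with $t:=n+(4m)^{\lceil1/\delta\rceil}$. This
length encodes $n$, is polynomial in $n$, and has $s^\delta\geq4m$. Hence
$N\geq4s^{1-\delta}-1$ and $R_s(p\|q_s)\leq N\ln2$. It follows that
\begin{equation}\label{eq:prod}
  p(v^1\cdots v^N)\geq(2Z)^{-N}\qquad\text{for all }v^1,\ldots,v^N\in\Pi_n.
\end{equation}
We now feed $p$ counterexamples, as one does with a mistake-bounded learner
\cite{Lit88}. Start with the empty history $x$. As long as some $v\in\Pi_n$
has $p(v|x)<1/(2Z)$, append it to $x$. By \eqref{eq:prod} this cannot happen
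$N$ times. So we reach a history $x$ of fewer than $N$ blocks with
$p(v|x)\geq1/(2Z)$ for all $v\in\Pi_n$.

Hardwire this $x$, and accept $z\in\B^{a(n)}$ if and only if
$p(z|x)\geq2^{1-a(n)}$. These probabilities sum to $1$, so at most half of
the instances are accepted. If $z$ has a witness $w$, then
$p(z|x)\geq p(zw|x)\geq1/(2Z)\geq2^{1-a(n)}$. We have found a refuter of
polynomial size.

\paradot{Refuters from heuristics}
Let $\mathcal C$ be NP or PH, and suppose that all its languages have
heuristics. Let $\mathcal L\in\mathcal C$ be a set of pairs $(1^n,z)$.
Consider the strings of length $(n+a)^2+n$ whose first $a$ bits $z$ satisfy
$(1^n,z)\in\mathcal L$. The length determines $n$ and $a$, so these strings
form a language in $\mathcal C$. Take a heuristic for it. By averaging, the
bits after $z$ can be fixed so that it answers ``?'' for at most a quarter
of all $z\in\B^a$. Accept $z$ unless the answer is ``no''. This circuit has
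size $(n+a)^{O(1)}$. It accepts all $z\in\B^a$ with $(1^n,z)\in\mathcal L$,
and at most $2^a/4$ others.

The solvable instances of a first-moment problem form such a set in NP and
have density at most $1/4$. So heuristics for NP imply (iv).

\paradot{Algorithms from circuits}
Assume \eqref{U}. Let $(q_n)$ be PH-scored with score $W$, and suppose that
known-horizon predictors with descriptions of length $n^k+k$ attain
$R_n\leq n^{-c}$. Read malformed descriptions as the uniform predictor. A
predictor $\mu$ has regret at most that of $\mu'$ if and only if
\[
  \forall x~\exists x':\quad W(x)\mu'(x')\leq W(x')\mu(x),
\]
where $x,x'$ range over the strings in $\B^n$ of positive score. This
condition is in PH and does not involve $Z_n$. Let $\mu_n^*$ be the
lexicographically first description of length $n^k+k$ with minimal regret.
Then
\[
  \{1^{(n+i)^2+n}:\text{bit $i$ of $\mu_n^*$ is }1\}
\]
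is a unary language in PH, and so in P. Hence $\mu_n^*$ can be constructed
and evaluated in polynomial time.

Under \eqref{U}, therefore, (iii) implies its polynomial-time version. By
Lemma~\ref{lem:delay} it also implies those of (ii) and (i). Each
polynomial-time version in turn implies the circuit version.\qed

\paradot{Proof of Theorem~\ref{thm:avg}}
Assume (i). Let $(q_n)$ be PH-scored, and take $V_n$ and $\eta_n=n^{-c}/3$
as before. The parameters $m$ and $N$ of the hash problem are computable
from $n$, but $L$ depends on $Z_n$. So let $\mathcal L$ consist of all
$(1^n,z)$ such that $z$ is solvable when $L$ is taken to be $|z|-mN^2$. This
set is in PH. The construction of refuters from heuristics, applied at the
correct instance length, gives polynomial-size refuters for
$\Pi(V_n,\eta_n)$. Theorem~\ref{thm:key} and flattening give polynomial-size
predictors with $R_n\leq n^{-c}$. The last part of the preceding proof turns
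them into a polynomial-time predictor. This is (ii).

Conversely assume (ii), and let $\chi$ be the characteristic function of a
language in PH. Let $q_{n+1}$ be uniform on $\{z\chi(z):z\in\B^n\}$. For
large $n$, the predictor satisfies $\mu_{n+1}(z\chi(z))\geq\frac452^{-n}$
for all $z$. Answer $b$ if it is the only bit with
$\mu_{n+1}(zb)\geq\frac452^{-n}$, and ``?'' otherwise. This never errs. At
most $\frac542^n$ strings reach the threshold, so the answer is ``?'' for at
most $2^n/4$ inputs. Small $n$ are handled by a table. For \eqref{U}, let
$q_n$ be the point mass on $b^n$ with $b:=\chi(1^n)$. For large $n$ we have
$b=1$ if and only if $\mu_n(1^n)>1/2$.

For the last assertion, apply Lemma~\ref{lem:delay}, with its constant $c$,
to a predictor from (ii). Put $C:=2c$ and $j:=\lfloor k/c\rfloor\geq k/C$.\qed

\section{Open Problems}\label{sec:open}

For uniform polynomial time, our characterization of the $\sqrt n$ question
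is exact only under \eqref{U}. Without it, we know that a positive answer
follows if PH is easy on average, and that it implies the refutability of
all first-moment problems. The hierarchy enters because the predictor of
Theorem~\ref{thm:key} comes from a minimax argument and has to be found.

\begin{open}[Uniform conversion from average-case algorithms for NP]
Does $\mathrm{DistNP}\subseteq\mathrm{AvgP}$ imply that every $(q_n)\in\Pt$
has an online estimator $\tq\in\Pt$ with $R_n\leq\sqrt n~\forall'n$?
\end{open}

The proof of (i)$\Rightarrow$(iv) in Theorem~\ref{thm:dich} repeats a block
until the regret per block is constant. If the regret is merely $o(n)$, this
may take superpolynomially many repetitions.

\begin{open}[Sublinear regret]
Does Theorem~\ref{thm:dich} remain true with $o(n)$ in place of
$n^{1-\delta}$ in (i)?
\end{open}

Our lower bounds use estimators built for the purpose. They leave open
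Hutter's question about fast conversion of the Good--Turing probabilities.

\appendix
\section{List of Notation}

\begin{tabbing}
\hspace{0.22\textwidth}\=\kill
{\bf Symbol}\>{\bf Meaning}\\[0.5ex]
$q_n=W/Z_n$\>offline estimator, score and normalizer\\
$\tq$, $\mu_n$\>online estimator, predictor for known horizon $n$\\
$R_n$\>worst-case regret in nats\\
$p_\alpha$\>exact predictor obtained by rounding $\alpha$\\
$T(s)$, $d(s)$\>simulation budget and suffix length in stage $s$\\
$\kappa$\>constant of the machine model\\
$\Pi_n$, $D$\>first-moment problem, refuter\\
$\Pi(V,\eta)$\>hash problem of the set $V\subseteq\B^m$\\
$C_i$, $\tilde C_i$\>true and simulated column\\
$\sigma$, $\Lambda$, $h$\>logistic function, log-loss and entropy, all to base 2\\
$\forall'n$\>for all sufficiently large $n$
\end{tabbing}

\end{document}
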